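# Exact minimax risk and sharp adaptive estimation of power densities of size-biased data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a power $f^a$ of a density from size-biased data, when $f^a$ lies in a Sobolev ball of order $m$ and $f$ is allowed to vanish. We find the asymptotic minimax mean integrated square error, including its constant. For $a>1/2$ the rate is $n^{-2m/(2m+1)}$ and the constant is of Pinsker's type. For $a<1/2$ and a large enough ball, the rate is $n^{-2ma/(m+a)}$ and the constant comes from a Poisson problem on the zero set of $f$. At $a=1/2$ both effects contribute, and we prove that the Poisson problem is strictly harder. In particular, the minimax Hellinger risk over large Sobolev balls exceeds Pinsker's bound, even for unbiased data. A single estimator attains these constants for all orders and radii.

## 1. Introduction

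Let $X$ be a random variable with density $f$ on $[0,1]$. In many sampling schemes, the chance that a value $x$ is recorded is proportional to a known weight $w(x)$. The data $Y_1,\dots,Y_n$ are then independent, with density
$$g(y)=\frac{w(y)f(y)}{\mu},\qquad \mu=\int_0^1 wf .$$
The model goes back to Cox [4], who estimated $\mu$ by
$$\hat\mu=n\Big/\sum_{i=1}^n \frac1{w(Y_i)}. \tag{1}$$

The estimation of $f$ itself is well understood. Pinsker [16] found the exact minimax risk over Sobolev ellipsoids in Gaussian noise. Efromovich [5] obtained its counterpart for biased data, with an adaptive estimator, when $w$ is Riemann integrable and bounded away from zero and infinity. Chesneau [3] gave adaptive rates for wavelet block thresholding.

Among other powers, the square root has received the most attention. Pinheiro and Vidakovic [15] estimate it by wavelets. Birgé [1] and Sart [18] obtain rates under Hellinger loss without a lower bound on the intensity or density, but not exact constants. For smooth densities bounded away from zero, Nussbaum [13] showed that a direct sample is asymptotically equivalent to observing $\sqrt f$ in white noise of variance $1/(4n)$. Ray and Schmidt-Hieber [17] showed that this equivalence fails for small densities, and noted that minimax rates may nevertheless agree. Pointwise rates in regions of low density are studied in [14].

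General powers $f^a$, $a\ge 1/2$, were introduced for biased data by Montoril, Pinheiro and Vidakovic [11]. They assume that $f^a$ lies in a Sobolev ball of order $m$ and that $f$ is bounded away from zero. For $a\neq1$, their Theorems 2 and 5 and Corollaries 1 and 2 lead to the rate
$$(\log n/n)^{(2m-1)/(2m+1)}, \tag{2}$$
with a resolution level that depends on $m$. They do not obtain adaptation in this case.

When $f$ is bounded below, (2) can be improved simply by taking the power of a truncated optimal estimator of $f$. That argument breaks down when $f$ may vanish, since $f$ and $f^a$ then need not have the same smoothness, and errors in the two are not comparable. This paper treats the whole ball and makes three contributions.

1. We find the limit of the normalized minimax risk for every $a>0$, both locally and globally. The rate has an elbow at $a=1/2$.
2. We show that at $a=1/2$ the constant exceeds Pinsker's for large balls. Thus the nonequivalence of [17] is visible in the first-order minimax risk.
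3. We attain the constants without knowing the order or the radius of the ball.

Section 2 describes the estimators and states the results. Section 3 contains further remarks, and the proofs are in the Appendix.

## 2. Power density estimator

Throughout, $\theta=f^a$ is the target and $m\ge1$ is an integer. We write $\|\cdot\|$ for the $L_2$ norm, and $\|\cdot\|_I$ when the interval $I$ needs to be named. Put
$$p=\frac1a,\qquad b=\min\Big(a,\frac12\Big),\qquad \beta=\frac m{m+b},$$
$$h_n=n^{-b/(m+b)},\qquad r_n=h_n^{2m}=(nh_n)^{-2b}=n^{-2mb/(m+b)}.$$
Estimators may be randomized. Averaging over the randomization does not increase their risk.

### 2.1. A brief review of Poisson processes

We use three standard facts.

**(P1)** A Poisson$(\nu)$ number of independent draws from a density $g$ form a Poisson process with intensity $\nu g$. Conversely, given their number, the points of such a process, taken in random order, are independent draws from $g$.

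**(P2)** Keeping each point $x$ independently with probability $q(x)$ multiplies the intensity by $q$. This is called thinning.

**(P3)** Let $N$ be Poisson$(\lambda)$ and, given $N$, let $\Gamma$ be Gamma$(N+1,1)$. Then $\sqrt\Gamma$ has the law of $|\sqrt\lambda+\zeta|$, where $\zeta$ has density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. This is the Poisson mixture representation of the noncentral $\chi^2_2$ law.

### 2.2. Bin-based estimation

Let $K=4m^2$ and $C_0=16K^a$. For a nonnegative $v$ in the Sobolev space $W_2^m([0,1])$, let $M(v)$ be the vector of power means
$$M_k(v)=\Big(K\int_{(k-1)/K}^{k/K}v^p\Big)^a,\qquad k=1,\dots,K.$$
Taking the infimum over all such $v$, in the manner of McShane's Lipschitz extension, define
$$\Phi(y,z)=\inf_v\big\{v(y)+C_0\|v^{(m)}\|+C_0|z-M(v)|_\infty\big\},\qquad y\in[0,1],\ z\in\mathbb R^K.$$

Suppose we observe a Poisson process with intensity $\nu u^p$ on an interval $I$, where $\nu$ is known and $0\le u\le S$. The value $S=\infty$ is allowed if $a\le1/2$. Divide $I$ into bins of equal length $h$, and each bin into $K$ equal parts. In the bin $[x_0,x_0+h]$, apply (P3) independently to the $K$ counts to obtain $\sqrt{\boldsymbol\Gamma}=(\sqrt{\Gamma_k})_{k\le K}$. For $z\in\mathbb C^K$ put
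$$\varphi(y,z)=\Phi\Big(y,\big(\min\{S,(K|z_k|^2/(\nu h))^a\}\big)_{k\le K}\Big).$$
The estimator is
$$\hat u(x_0+hy)=\varphi(y,\sqrt{\boldsymbol\Gamma}). \tag{3}$$

### 2.3. Bias-corrected estimation

To compare candidate estimators, we need a version of (3) whose bias is much smaller than its noise. Let $\psi$ be a radial Schwartz function on $\mathbb C^K$ with integral one and compactly supported Fourier transform. Dividing Fourier transforms gives a radial Schwartz function $\psi_1$ whose convolution with $\pi^{-K}e^{-|z|^2}$ equals $\psi$. Define
$$\tilde u(x_0+hy)=\big(\varphi(y,\cdot)*\psi_1\big)(\sqrt{\boldsymbol\Gamma}). \tag{4}$$
The idea of estimating a smooth approximation of a nonsmooth function without bias is due to Lepski, Nemirovski and Spokoiny [10]. See Han and Shiragur [9] for Lipschitz functions of a Poisson mean. Here (P3) reduces the correction to a Gaussian deconvolution, whatever the size of the counts.

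The final estimator is assembled in the Appendix. It uses a linear filter where $f$ is positive, a minimax Poisson rule where $f$ vanishes and $a\le1/2$, and (3) elsewhere. The estimator (4) then selects among orders and radii.

### 2.4. Theoretical results

**Definition 1.** For $U>0$, let
$$\Theta=\Theta_m(U)=\Big\{\theta\in W_2^m([0,1]):\ \theta\ge0,\ \int_0^1\theta^p=1,\ \|\theta^{(m)}\|\le U\Big\},$$
equipped with the uniform metric. Let $\Theta(\theta_0,\delta)=\{\theta\in\Theta:\|\theta-\theta_0\|_\infty\le\delta\}$. The minimax risk over $\mathcal K\subset\Theta$ is
$$R_n(\mathcal K)=\inf_{\hat\theta}\sup_{\theta\in\mathcal K}\mathbb E_\theta\|\hat\theta-\theta\|^2 .$$

**Assumptions**

- **(a1)** $w$ is measurable and $0<w_-\le w\le w_+<\infty$.
- **(a2)** $w$ is continuous almost everywhere.

Together these are the assumptions on $w$ in [5]. The second is needed only for exact constants.

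Two constants appear. The Gaussian one is
$$\gamma_m=(2m+1)^{1/(2m)}\frac{m}{\pi(m+1)}.$$
The Poisson one is the best constant in an inequality between Bayes risk and smoothness.

**Definition 2.** Let $\mathcal H(I)$ consist of the nonnegative $u\in W_2^m(I)$ for which $u,\dots,u^{(m-1)}$ vanish at both ends of $I$. A *prior* $\Pi$ is a probability measure on a norm-bounded subset of $\mathcal H(I)$. Draw $u$ from $\Pi$, and then a Poisson process $N$ with intensity $\nu u^p$. Set
$$B_\nu(\Pi)=\mathbb E\|u-\mathbb E(u\mid N)\|^2,\qquad \mathcal E(\Pi)=\mathbb E\|u^{(m)}\|^2 .$$
For $a\le1/2$, define
$$\kappa=\kappa_{m,a}=\sup_\Pi\frac{B_1(\Pi)^{1+a/m}}{\mathcal E(\Pi)^{a/m}},$$
where $\Pi$ ranges over the priors on $\mathcal H([0,1])$ with $\mathcal E(\Pi)>0$.

Lemma 2 below shows that $0<\kappa<\infty$. For $\theta=f^a\in\Theta$, put
$$D(\theta)=\begin{cases}\displaystyle \gamma_m a^2\int_0^1\frac{\mu}{w}\,f^{2a-1}, & a>1/2,\\[3mm] \displaystyle \frac{\gamma_m}4\int_{\{f>0\}}\frac\mu w+\kappa\int_{\{f=0\}}\frac\mu w, & a=1/2,\\[3mm] \displaystyle \kappa\int_{\{f=0\}}\Big(\frac\mu w\Big)^{2a}, & a<1/2,\end{cases}$$
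and
$$\Lambda(\theta)=\big(U^2-\|\theta^{(m)}\|^2\big)^{1-\beta}D(\theta)^\beta .$$

**Theorem 1.** *Let $a>0$, and suppose that (a1) and (a2) hold.*

*(i) For all $m$, $U$, $\theta_0\in\Theta$ and $\delta>0$,*
$$\liminf_{n\to\infty} r_n^{-1}R_n\big(\Theta(\theta_0,\delta)\big)\ge\Lambda(\theta_0).$$

*(ii) There are estimators $\hat\theta_n$, depending only on the data, $a$ and $w$, such that for all $m$, $U$ and all nonempty closed $\mathcal K\subset\Theta_m(U)$,*
$$\limsup_{n\to\infty} r_n^{-1}\sup_{\theta\in\mathcal K}\mathbb E_\theta\|\hat\theta_n-\theta\|^2\le\max_{\theta\in\mathcal K}\Lambda(\theta).$$

*In particular,*
$$\lim_{n\to\infty}r_n^{-1}R_n(\Theta)=\max_{\theta\in\Theta}\Lambda(\theta),$$
*and $\hat\theta_n$ attains this limit simultaneously for all $m$ and $U$.*

At $a=1/2$ the two constants compete. The next theorem shows that the Poisson one is larger.

**Theorem 2.** *For every $m\ge1$, $\ \kappa_{m,1/2}>\gamma_m/4$.*

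Let $U_*<\infty$ be the infimum of $\|(f^a)^{(m)}\|$ over the densities $f$ that vanish on a set of positive measure and satisfy $f^a\in W_2^m([0,1])$.

**Corollary 1.** *Suppose only (a1). There is an estimator, not depending on $m$ or $U$, whose maximal risk over every $\Theta_m(U)$ is $O(r_n)$. Moreover,*
$$R_n(\Theta)\asymp\begin{cases}n^{-2m/(2m+1)}, & a\ge1/2,\\ n^{-2ma/(m+a)}, & a<1/2\ \text{ and }\ U>U_* .\end{cases}$$

Thus, under the assumption on $w$ made in [11], the rate (2) is replaced by the minimax rate, adaptively and with no lower bound on $f$.

### 2.5. A few special cases

For $a=1$ we have $D=\gamma_m\mu\int f/w$. The factor $\mu\int f/w$ is Efromovich's coefficient of difficulty, and $U^2-\|\theta^{(m)}\|^2$ has a counterpart in his restricted minimax bound [5]. We claim nothing new for this case.

For $a=1/2$ the loss is the squared Hellinger distance. With direct data, the white noise approximation suggests Pinsker's constant
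$$P(U)=U^{2/(2m+1)}(\gamma_m/4)^{2m/(2m+1)}.$$
This value is correct for small balls and too low for large ones.

**Corollary 2.** *Let $a=1/2$ and $w\equiv1$, and let $H(U)=\lim_n n^{2m/(2m+1)}R_n(\Theta_m(U))$. Then $H(U)=P(U)$ for $U\le U_*$, whereas*
$$\lim_{U\to\infty}\frac{H(U)}{P(U)}=\Big(\frac{4\kappa_{m,1/2}}{\gamma_m}\Big)^{2m/(2m+1)}>1 .$$

## 3. Conclusions and further remarks

The square root is the critical power. Above it, the zero set of the density contributes nothing to the first-order risk. Below it, only the zero set contributes. At the square root itself, the rate is the usual one, but a region where the density vanishes is strictly harder than a region where it is positive.

Three questions remain open. We have no closed form for $\kappa_{m,a}$. For $a<1/2$ and $U\le U_*$, Theorem 1 gives only $R_n(\Theta)=o(r_n)$. Finally, the adaptive estimator is an asymptotic construction, and we do not know whether a practical wavelet procedure can attain the same constants.

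## Appendix A. Proofs of the theoretical results in Section 2

The letters $c,C$ denote positive constants that may change from line to line. An event is *negligible* if its probability is $O(\exp(-n^c))$, uniformly over the class considered. After estimators are truncated to a bounded range, such events contribute $o(r_n)$ to the risk.

Every $\theta\in\Theta$ is uniformly within $U$ of a polynomial of degree less than $m$. Since $\int\theta^p=1$, these polynomials form a bounded set. Hence $\Theta$ is bounded in $W_2^m$ and compact in the uniform metric. Compactness of the Sobolev embedding also shows that, for a sequence bounded in $W_2^m$,
$$\|v_k\|_\infty\to0\quad\Longrightarrow\quad v_k\to0\text{ in }C^{m-1}\ \text{ and }\ v_k^{(m)}\to0\text{ weakly in }L_2. \tag{A.1}$$
We shall also use the identity
$$x^{1-\beta}y^\beta=\inf_{t>0}\{(1-\beta)t^{2m}x+\beta t^{-2b}y\},\qquad x,y\ge0, \tag{A.2}$$
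and the constant
$$\tau_m=\frac1{2\pi}\int_{-1}^1(1-|\omega|^m)^2d\omega=\frac{2m}{2m+1}(2m+1)^{-1/(2m)}\gamma_m. \tag{A.3}$$

Three lemmas are needed. They are proved at the end.

**Lemma 1.** *In the setting of Section 2.2, let $u\in W_2^m(I)$ and $\sigma=(\nu h)^{-b}S^{1-b/a}$, with $\infty^0=1$. There is $C=C(m,a)$ such that the following hold.*

*(i) $\mathbb E\|\hat u-u\|^2\le C\big(h^{2m}\|u^{(m)}\|^2+|I|\sigma^2\big)$.*

*(ii) For each $\alpha>0$ there are $\psi$ and $c_\alpha>0$, depending only on $\alpha,m,a$, such that*
$$\|\mathbb E\tilde u-u\|^2\le C\big(h^{2m}\|u^{(m)}\|^2+\alpha^2|I|\sigma^2\big)$$
*and, for all $\|\phi\|=1$ and $x>0$,*
$$\mathbb P\big(|\langle\tilde u-\mathbb E\tilde u,\phi\rangle|>x\big)\le2\exp\{-c_\alpha x^2/(h\sigma^2)\}.$$

**Lemma 2.** *Let $a\le1/2$. Then $0<\kappa<\infty$. For every interval $I$, all $\nu,h>0$ and every prior on $\mathcal H(I)$,*
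$$B_\nu(\Pi)\le(1-\beta)h^{2m}\mathcal E(\Pi)+\beta\kappa|I|(\nu h)^{-2a}. \tag{A.4}$$
*For each $S<\infty$ there is an estimator $u^*$, based on a Poisson process with intensity $\nu u^p$, such that for all $u\in\mathcal H(I)$ with $u\le S$,*
$$\mathbb E\|u^*-u\|^2\le(1-\beta)h^{2m}\|u^{(m)}\|^2+\beta\kappa|I|(\nu h)^{-2a}. \tag{A.5}$$

The third lemma concerns a fixed $\theta_0\in\Theta$. Multiplying $w$ by a constant changes neither the model nor $\Lambda$, so in local arguments we assume $\int w\theta_0^p=1$. Write $Q=U^2-\|\theta_0^{(m)}\|^2$ and $D=D(\theta_0)$.

Fix a small $\varepsilon>0$ and a smooth $\chi:[0,1]\to[0,1]$ that is compactly supported in $(0,1)$ and equals one on $[\varepsilon,1-\varepsilon]$. Divide $[0,1]$ into closed *cells* $I$ of equal length $\eta$. Let $\chi_I$ be $\chi$ transported affinely to $I$. The central part of $I$, of length $(1-2\varepsilon)\eta$, is its *core*.

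Let $Z=\{\theta_0=0\}$, and let $Z'$ be the set of accumulation points of $Z$. A cell is *positive* if it misses $Z$, *null* if it meets $Z'$, and *residual* otherwise. The *active* cells are the positive ones when $a\ge1/2$, together with the null ones when $a\le1/2$. On an active cell, let $d_I^-$ and $d_I^+$ be the infimum and supremum of

- $\gamma_ma^2\theta_0^{2-p}/w$, if $I$ is positive;
- $\kappa w^{-2a}$, if $I$ is null.

**Lemma 3.** *Let $\eta\to0$ with $\varepsilon$ fixed. Then the total length of the residual cells tends to zero, and so does the maximum of $\theta_0$ over the cells that are not positive. Moreover,*
$$\sum_{I\text{ null}}\|(\chi_I\theta_0)^{(m)}\|_I^2\to0,\qquad\sum_{I\text{ active}}|I|\,d_I^\pm\to D .$$

### Proof of Theorem 1(i)

We may assume $Q,D>0$. We use independent perturbations on short blocks, as in [8, 5]. Put $n'=(1+\varepsilon)n$ and
$$\theta_*=\theta_0\Big(1-\sum_{I\text{ null}}\chi_I\Big).$$
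This function is nonnegative, vanishes on the null cores, and equals $\theta_0$ on the positive cells. By Lemma 3, $\theta_*\to\theta_0$ in $W_2^m$ as $\eta\to0$. We fix $\varepsilon$, then take $\eta$ small, and then let $n\to\infty$.

*Step 1: one block.* Let $I$ be active. Put $c_I=\kappa$ if $I$ is null and $c_I=\gamma_m$ if it is positive. We shall choose a random function $u$ on $[0,1]$, bounded in $W_2^m$, whose derivatives of order less than $m$ vanish at both ends. With $\mathcal E=\mathbb E\|u^{(m)}\|^2>0$, we shall also choose a number $B$ such that
$$B^{1+b/m}\ge(1-C\varepsilon)\,c_I\,\mathcal E^{b/m}. \tag{A.6}$$
On a block $[x_0,x_0+\ell]$ in the core of $I$, with $\ell\asymp h_n$, set
$$v(x)=s\,u\Big(\frac{x-x_0}\ell\Big),\qquad s^2=\frac{d_I^-}{c_I}(n'\ell)^{-2b}.$$
Our choices will have the following property for large $n$: the Bayes risk for estimating $v$ from a Poisson process on the block with intensity $n'w(\theta_*+v)^p$ is at least $\ell s^2B$.

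If $I$ is null, draw $u$ from a prior $\Pi$ that nearly attains $\kappa$, and take $B=B_1(\Pi)$. Here $s=(\nu\ell)^{-a}$ with $\nu=n'\sup_Iw$. By rescaling, the Bayes risk under the intensity $\nu v^p$ is $\ell s^2B$. Our process is a thinning of that one, so its Bayes risk is no smaller.

If $I$ is positive, let $e_j$ run through the functions $\sqrt2\cos(\omega_jx)$ and $\sqrt2\sin(\omega_jx)$ with $\omega_j\in2\pi\mathbb Z\cap(0,\Omega)$. Take $u=\chi\sum_j\xi_je_j$. The $\xi_j$ are independent and centered, with variances $s_j=(\Omega/\omega_j)^m-1$. They have smooth compactly supported densities with Fisher information at most $(1+\varepsilon)/s_j$, obtained by smoothly truncating Gaussian densities.

The Fisher information matrix $\mathcal I$ of the process satisfies
$$\mathcal I\preceq n'p^2s^2\ell\,\sup_I\{w(\theta_0+v)^{p-2}\}\,\mathrm{Id}\preceq(1+\varepsilon)\,\mathrm{Id}$$
for large $n$. The multivariate van Trees inequality [7] bounds the Bayes risk for a linear form $z^\top\xi$ from below by $z^\top(\mathbb E\mathcal I+\mathcal J)^{-1}z$, where $\mathcal J$ is the information matrix of the prior. Apply it to $u(x)$ for each $x\in[\varepsilon,1-\varepsilon]$ and integrate. This gives the required property with
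$$B=\frac{1-2\varepsilon}{1+\varepsilon}\sum_j\frac{s_j}{1+s_j}.$$
As $\Omega\to\infty$,
$$\sum_j\frac{s_j}{1+s_j}\sim\frac{m\,\Omega}{\pi(m+1)},\qquad \mathcal E\le\sum_js_j\big(\omega_j^{2m}+C_\chi\omega_j^{2m-1}\big)\sim\frac{m\,\Omega^{2m+1}}{\pi(m+1)(2m+1)}.$$
Hence (A.6) holds for a large fixed $\Omega$.

*Step 2: many blocks.* Let
$$D_\eta=\sum_{I\text{ active}}|I|d_I^-,\qquad q_I=(1-\varepsilon)Q\,d_I^-/D_\eta .$$
In each active cell, choose $\ell$ so that $s^2\ell^{-2m}\mathcal E=q_I$. Then $\ell\asymp h_n$ and $s^2\asymp r_n$. By (A.6),
$$s^2B\ge q_I^{1-\beta}\big((1-C\varepsilon)\,d_I^-\,n'^{-2b}\big)^\beta .$$
Fill each active core with as many blocks as fit, and perturb the blocks independently. Let $\bar v$ be the sum of the perturbations. Then $\vartheta=\theta_*+\bar v$ is nonnegative for large $n$.

By independence, the Bayes risks of the blocks add up. For large $n$, the Bayes risk for estimating $\vartheta$ under the intensity $n'w\vartheta^p$ is therefore at least
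$$(1-C\varepsilon)\,Q^{1-\beta}D_\eta^\beta\,r_n. \tag{A.7}$$

*Step 3: normalization.* The variable $\|\bar v^{(m)}\|^2$ is a sum of $O(1/h_n)$ independent terms, each of size $O(h_n)$, and its mean is at most $(1-\varepsilon)Q$. By Hoeffding's inequality, it is at most $(1-\varepsilon/2)Q$ outside a negligible event. Also $\|\bar v\|_\infty\to0$ uniformly, so (A.1) gives $\langle\bar v^{(m)},\theta_*^{(m)}\rangle\to0$ uniformly.

Put $L=(\int\vartheta^p)^a$ and $\theta=\vartheta/L$. For small $\eta$ and large $n$, it follows that $\theta\in\Theta(\theta_0,\delta)$ outside a negligible event. We also have $|L-1|\le\varepsilon$ and $n'\int w\vartheta^p\ge(1+\varepsilon/2)n$.

Each block changes $\int\vartheta^p$ by $O(\ell s)$. For null blocks this uses $p\ge2$. Therefore $\operatorname{Var}L=O(h_nr_n)=o(r_n)$.

Now take any estimator $\hat\theta$ in the original model, truncated to the range of $\Theta$. Outside a negligible event the process has at least $n$ points. By (P1), $n$ of them form a biased sample with parameter $\theta$. Estimate $\vartheta$ by $(\mathbb EL)\hat\theta$. Then
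$$\|(\mathbb EL)\hat\theta-\vartheta\|\le(1+\varepsilon)\|\hat\theta-\theta\|+C|L-\mathbb EL| .$$
Comparing with (A.7) gives
$$\liminf_n r_n^{-1}R_n(\Theta(\theta_0,\delta))\ge(1-C\varepsilon)Q^{1-\beta}D_\eta^\beta .$$
Let $\eta\to0$ and then $\varepsilon\to0$. ∎

### Proof of Theorem 1(ii)

*Step 1: a local estimator.* We first show that
$$\lim_{\delta\to0}\limsup_{n\to\infty}r_n^{-1}R_n(\Theta(\theta_0,\delta))\le\Lambda(\theta_0). \tag{A.8}$$
Fix $t>0$. Limits are taken in the order $n\to\infty$, $\delta\to0$, $\eta\to0$, $\varepsilon\to0$. Terms $o_\delta(1)$ are uniform over $\Theta(\theta_0,\delta)$.

Let $n'=n-n^{2/3}$. By (P1), outside a negligible event the sample provides a Poisson process $N$ with intensity $n'w\vartheta^p$, where $\vartheta=\mu^{-a}\theta$. The estimator (1) lies in $[w_-,w_+]$, and $1/\hat\mu$ is an average of bounded variables with mean $1/\mu$. Hence $\mathbb E(\hat\mu^a-\mu^a)^2=O(1/n)$. Since $\mu=1+o_\delta(1)$, it suffices to construct a bounded estimator of $\vartheta$ and multiply it by $\hat\mu^a$.

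Put $v=\vartheta-\theta_0$. By (A.1), $\|v\|_{C^{m-1}}=o_\delta(1)$ and
$$\|v^{(m)}\|^2=\|\vartheta^{(m)}\|^2-\|\theta_0^{(m)}\|^2-2\langle v^{(m)},\theta_0^{(m)}\rangle\le Q+o_\delta(1). \tag{A.9}$$

*Positive cores.* On a positive cell, let
$$\Delta=a\chi_I\theta_0^{1-p}(\vartheta^p-\theta_0^p).$$
The map $(y,z)\mapsto az^{1-p}(y^p-z^p)$ is smooth for $y,z>0$. On the diagonal it vanishes and has partial derivatives $1$ and $-1$. In the chain rule for $\Delta^{(m)}$, the terms containing $m$-th derivatives of $\vartheta$ or $\theta_0$ thus equal $\chi_Iv^{(m)}+o_\delta(1)$ in $L_2$. The other terms depend continuously on the lower derivatives, and their sum vanishes when $\vartheta=\theta_0$. Therefore
$$\|\Delta^{(m)}\|\le\|v^{(m)}\|_I+o_\delta(1).$$

Let $L_h$ be Pinsker's kernel, with Fourier transform $(1-|h\omega|^m)_+$, and put
$$\hat\Delta(x)=\int_IL_h(x-y)\,a\chi_I(y)\theta_0^{1-p}(y)\Big\{\frac{N(dy)}{n'w(y)}-\theta_0^p(y)\,dy\Big\}.$$
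Its mean is $L_h*\Delta$. By Plancherel's identity,
$$\mathbb E\|\hat\Delta-\Delta\|^2\le h^{2m}\|\Delta^{(m)}\|^2+\frac{\tau_m}{n'h}\int_I\frac{a^2\theta_0^{2-2p}\vartheta^p}{w}.$$
On the core, $\vartheta=\theta_0(1+p\Delta/\theta_0)^a$. Truncate $\hat\Delta$ at a known bound $o_\delta(1)$ for $|\Delta|$, and substitute it in this formula. On that range the formula is $(1+o_\delta(1))$-Lipschitz in $\Delta$.

Choose $h=t(2m+1)^{-1/(2m)}n^{-1/(2m+1)}$. If $a<1/2$, the risk on the core is $O(n^{-2m/(2m+1)})=o(r_n)$. If $a\ge1/2$, then by (A.3) the risk divided by $r_n$ is at most
$$(1-\beta)t^{2m}\|v^{(m)}\|_I^2+\beta t^{-2b}|I|d_I^++o_\delta(1)+o(1). \tag{A.10}$$

*Null cores, for $a\le1/2$.* Thin $N$ on $I$ with retention probability $\chi_I^p\inf_Iw/w$. The resulting intensity is $\nu(\chi_I\vartheta)^p$, with $\nu=n'\inf_Iw$. The function $\chi_I\vartheta$ belongs to $\mathcal H(I)$ and equals $\vartheta$ on the core. By (A.5) with $h=th_n$, the risk on the core divided by $r_n$ is at most
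$$(1-\beta)t^{2m}\big(\|v^{(m)}\|_I+\|(\chi_I\theta_0)^{(m)}\|_I\big)^2+\beta t^{-2b}|I|d_I^++o_\delta(1)+o(1). \tag{A.11}$$

*The remaining intervals.* These are the margins of all cells, the residual cores and, if $a>1/2$, the null cores. On each such interval $J$ we know a bound $S_J=\max_J\theta_0+o_\delta(1)$ for $\vartheta$. Since $2-2b/a>0$ when $a>1/2$, Lemma 3 gives
$$\sum_J|J|S_J^{2-2b/a}\le C\varepsilon+o_\eta(1)+o_\delta(1).$$
Thin $N$ to intensity $n'w_-\vartheta^p$, and use (3) with $h\sim\sqrt\varepsilon\,h_n$. By Lemma 1(i), the total risk on these intervals is at most
$$Cr_n\big\{\varepsilon^m+\varepsilon^{-b}\big(\varepsilon+o_\eta(1)+o_\delta(1)\big)\big\},$$
where $C$ does not depend on $\varepsilon$ or $\eta$. Divided by $r_n$, this vanishes in our order of limits.

Now sum (A.10) and (A.11) over the active cells. By (A.9) and Lemma 3, the left side of (A.8) is at most $(1-\beta)t^{2m}Q+\beta t^{-2b}D$. Taking the infimum over $t$ and using (A.2) proves (A.8).

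*Step 2: a known closed class.* We next show that, for closed $\mathcal K\subset\Theta$,
$$\limsup_nr_n^{-1}R_n(\mathcal K)\le\sup_{\mathcal K}\Lambda. \tag{A.12}$$
Fix $\varepsilon>0$. By (A.8) and compactness, finitely many sets $\Theta(\theta_i,\delta_i/2)$, with $\theta_i\in\mathcal K$, cover $\mathcal K$ and satisfy
$$\limsup_n r_n^{-1}R_n(\Theta(\theta_i,\delta_i))\le\Lambda(\theta_i)+\varepsilon .$$
The map from $\theta$ to the distribution function of $Y$ is continuous and injective on the compact set $\Theta$. Its inverse is therefore uniformly continuous.

Use $\lceil\sqrt n\rceil$ observations to choose $\check\theta\in\mathcal K$ that minimizes, to within $1/n$, the Kolmogorov distance to their empirical distribution function. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\check\theta-\theta\|_\infty\le\min_i\delta_i/2$ outside a negligible event. Choose $i$ with $\check\theta\in\Theta(\theta_i,\delta_i/2)$, and apply the estimator for $\Theta(\theta_i,\delta_i)$ to the other observations. Letting $\varepsilon\to0$ proves (A.12).

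*Step 3: finitely many classes.* We use aggregation on held-out data, a route to sharp adaptation developed by Nemirovski [12]. Let $\mathcal K_j\subset\Theta_{m_j}(U_j)$, $j\le J$, be closed and ordered so that $m_1\ge\dots\ge m_J$. Denote their rates by $r_{n,j}$, their bandwidths by $h_{n,j}$, and the right sides of (A.12) by $\Lambda_j$. There is a constant $S$ such that $\|\theta\|_\infty\le S$ and $\|\theta^{(m_j)}\|\le S$ whenever $\theta\in\mathcal K_i$ and $i\le j$.

From $\lfloor(1-\varepsilon)n\rfloor$ observations, compute estimators $\hat\theta_1,\dots,\hat\theta_J$ that attain (A.12). Divide the other observations into $J$ nearly equal groups.

In group $j$, keep each $Y_l$ with probability $w_-/w(Y_l)$. The retained observations have density $f$, and the retention probability is at least $w_-/w_+$. By (P1), outside a negligible event they provide a Poisson process with intensity $\nu\theta^p$, for a known $\nu\asymp n$.

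Let $\tilde\theta_j$ be the estimator (4) of order $m_j$ for this process, with $h\sim th_{n,j}$. For $\theta\in\mathcal K_i$ with $i\le j$, Lemma 1(ii) bounds its squared bias by
$$C'(t^{2m_j}+\alpha^2t^{-2b})\,r_{n,j},$$
where $C'$ does not depend on $t$, $\alpha$ or $n$. Choose $t$, and then $\alpha$, to make this at most $\varepsilon^2r_{n,j}/4$. The deviation bound of Lemma 1(ii) then shows that, for each unit vector $\phi$, the event
$$|\langle\tilde\theta_j-\theta,\phi\rangle|>\varepsilon\sqrt{r_{n,j}} \tag{A.13}$$
is negligible, with a bound that does not depend on $\phi$.

Set $\bar\theta_1=\hat\theta_1$. For $j\ge2$, let $\phi_j$ be the unit vector in the direction of $\hat\theta_j-\bar\theta_{j-1}$, or a fixed unit vector if this difference is zero. Let $\bar\theta_j$ be the projection of $\bar\theta_{j-1}$ onto the slab
$$\big\{z\in L_2:|\langle z-\tilde\theta_j,\phi_j\rangle|\le\varepsilon\sqrt{r_{n,j}}\big\}.$$

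Suppose $\theta\in\mathcal K_i$. Since $\phi_j$ is independent of group $j$, (A.13) shows that, outside a negligible event, $\theta$ lies in every slab with $j\ge i$. The projections with $j>i$ then do not increase the distance to $\theta$.

If $i\ge2$, the difference $\bar\theta_i-\hat\theta_i$ is a multiple of $\phi_i$. So $\bar\theta_i-\theta$ and $\hat\theta_i-\theta$ have the same component orthogonal to $\phi_i$. The component of $\bar\theta_i-\theta$ along $\phi_i$ has length at most $2\varepsilon\sqrt{r_{n,i}}$. Thus, for every $i$,
$$\|\bar\theta_J-\theta\|^2\le\|\hat\theta_i-\theta\|^2+4\varepsilon^2r_{n,i}.$$
After truncation to $[0,S]$, the maximal risk of $\bar\theta_J$ over each $\mathcal K_i$ is at most
$$\big\{(1-\varepsilon)^{-1}\Lambda_i+4\varepsilon^2+o(1)\big\}\,r_{n,i}. \tag{A.14}$$

*Step 4: all classes.* Enumerate the nonempty sets
$$\mathcal K_j=\{\theta\in\Theta_m(U'):\|\theta-q\|_\infty\le\delta\},$$
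where $m\ge1$, the numbers $U',\delta>0$ are rational, and $q$ is a polynomial with rational coefficients. Apply Step 3 to the first $J$ of them, with $\varepsilon=1/(J+1)$. Choose increasing integers $n_J$ such that the $o(1)$ terms in (A.14) are at most $1/J$ for $n\ge n_J$. For $n_J\le n<n_{J+1}$, let $\hat\theta_n$ be the $J$-th procedure. This estimator attains the bound $\Lambda_j$ on every $\mathcal K_j$.

Under uniform convergence, $\|\theta^{(m)}\|$ is lower semicontinuous and $D$ is upper semicontinuous. For $a\le1/2$ the latter follows from the reverse Fatou lemma, together with Theorem 2 when $a=1/2$. The proof of Theorem 2 does not use Theorem 1. Hence $\Lambda$ is jointly upper semicontinuous in $(U,\theta)$, and its maxima over closed classes are attained.

Given a closed $\mathcal K\subset\Theta_m(U)$ and $\varepsilon>0$, each $\theta\in\mathcal K$ therefore has a neighborhood in $\mathcal K$ contained in some $\mathcal K_j$ with $m_j=m$ and $\Lambda_j\le\Lambda(\theta)+\varepsilon$. Finitely many such sets cover $\mathcal K$, and (ii) follows. ∎

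### Proof of Theorem 2

We construct a prior on $\mathcal H([0,T])$ such that
$$B_1(\Pi)-\mathcal E(\Pi)>T\tau_m/4. \tag{A.15}$$
This suffices. Indeed, by (A.3) and (A.4) with $h^{2m}=2m+1$, the left side is at most $T\tau_m\kappa/\gamma_m$.

The prior is close to Pinsker's Gaussian prior, raised to a level $A$. We show that its Bayes risk per unit length exceeds the van Trees bound by at least $c/A^2$, while all approximations cost $o(A^{-2})$. The gain comes from testing against a weighted score, in the spirit of [2].

*Step 1: the prior.* Let $\rho>0$ be small, and put $A=\rho^{-m/2}$ and $T=\rho^{-2m-1}$. Constants below do not depend on $\rho$. We work on the circle of length $T$, and sums run over $\omega\in(2\pi/T)\mathbb Z$ with $|\omega|<1$. Put
$$k(\omega)=1-\max(|\omega|,\rho)^m,\qquad s(\omega)=\frac{k(\omega)}{4(1-k(\omega))},$$
so that $4+1/s=4/k$.

Let $\xi$ be the real centered Gaussian trigonometric polynomial with covariance $T^{-1}\sum s(\omega)e^{i\omega(x-x')}$. Its coefficients in the real orthonormal trigonometric basis are independent, with variances $s(\omega)$. Let $\langle\cdot,\cdot\rangle_s$ be the inner product that weights these coefficients by $1/s(\omega)$. We have
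$$V:=\mathbb E\,\xi(0)^2\le C\rho^{1-m}\log(1/\rho)\le C\sqrt\rho\,A^2, \tag{A.16}$$
and $\mathbb E\,\xi^{(j)}(0)^2\le V$ for every $j$.

Let $u=A+\xi$. Given $\xi$, let $N$ be a Poisson process with intensity $u^2$, and write $\tilde N=N-u^2dx$. With respect to Lebesgue measure times the unit Poisson law, the joint density of $(\xi,N)$ is proportional to
$$\mathsf p(\xi,N)=\exp\Big(-\tfrac12\langle\xi,\xi\rangle_s-\int u^2\Big)\prod_{x\in N}u(x)^2 .$$
Its logarithmic derivative in $\xi$, in a direction $v$, is
$$S_v=-\langle\xi,v\rangle_s+\int\frac{2v}u\,d\tilde N .$$
These scores satisfy $\mathbb E\,S_vS_{v'}=\langle v,v'\rangle_s+4\int vv'$.

Let $F$ be the indicator of $\{1/8\le|\omega|\le1/4\}$, and define
$$y(x)=\frac1{4T}\sum k(\omega)e^{i\omega x},\qquad v(x)=\frac1T\sum F(\omega)e^{i\omega x},\qquad\phi=\int v\,dN .$$
Then $\mathbb ES_y^2=y(0)$, $\mathbb ES_yS_v=v(0)$ and $\int v=0$. The quantities $\|v\|$, $\|v\|_\infty$ and $\langle v,v\rangle_s$ are bounded. Since $k\ge1/2$ on $[-1/2,1/2]$,
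$$\int yv^2=\frac1{4T^2}\sum_{\omega,\omega'}F(\omega)F(\omega')k(\omega+\omega')\ge c. \tag{A.17}$$

*Step 2: a moment bound.* We claim that
$$\mathbb E\,\phi^2S_v^2\le CA^2. \tag{A.18}$$
Write $\phi=\phi_0+I_0$ and $S_v=-G+I_1$, where
$$\phi_0=\int vu^2,\qquad I_0=\int v\,d\tilde N,\qquad G=\langle\xi,v\rangle_s,\qquad I_1=\int\frac{2v}u\,d\tilde N .$$
Put $W=\int v^2u^2$. The moment formulas for compensated Poisson integrals give $\mathbb E(I_0^2\mid\xi)=W$, $\mathbb E(I_1^2\mid\xi)=4\|v\|^2$ and
$$\mathbb E(I_0^2I_1^2\mid\xi)=4\int v^4+4\|v\|^2W+8\Big(\int v^2u\Big)^2\le C(1+W).$$
Hence
$$\mathbb E\,\phi^2S_v^2\le C\,\mathbb E\big[(1+\phi_0^2+W)(1+G^2)\big]\le C(1+\mathbb E\phi_0^2+\mathbb EW).$$
The last step uses the Cauchy–Schwarz inequality and the equivalence of the $L_q$ norms, $1\le q<\infty$, of Gaussian polynomials of degree at most two. The constants in that equivalence do not depend on the dimension.

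Finally, $\mathbb EW=\|v\|^2(A^2+V)$. Since $\phi_0=2A\int v\xi+\int v\xi^2$,
$$\mathbb E\phi_0^2=\frac{4A^2}T\sum F(\omega)s(\omega)+\frac2{T^2}\sum_{\omega,\omega'}F(\omega+\omega')s(\omega)s(\omega')\le C(A^2+V).$$
Here we used that, in each nonzero term of the double sum, one frequency has modulus at least $1/16$, where $s$ is bounded. This proves (A.18).

*Step 3: the gain.* Let $\hat u$ be any bounded estimator of $u(0)$, and put $e=\hat u-u(0)$. For fixed $N$, the function $\mathsf p$ is a polynomial times a Gaussian density, so we may integrate by parts in $\xi$. Both $\hat u$ and $\phi$ depend only on $N$. This gives
$$\mathbb E\,eS_y=y(0),\qquad\mathbb E\,e\phi S_v=v(0)\,\mathbb E\phi,\qquad\mathbb E\,\phi\,(S_yS_v+\partial_yS_v)=0,$$
where
$$\partial_yS_v=-v(0)-2\int\frac{yv}{u^2}\,d\tilde N .$$
These expectations converge absolutely. This follows from (A.18) and from Mecke's formula $\mathbb E\sum_{x\in N}H(x,N)=\mathbb E\int H(x,N+\delta_x)u(x)^2dx$, in which the intensity cancels the factor $u^{-2}$. The same formula gives
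$$\mathbb E\Big[\phi\int\frac{yv}{u^2}\,d\tilde N\Big]=\int yv^2 .$$
Consequently,
$$\mathbb E\big[(e-S_y)\,\phi S_v\big]=-2\int yv^2 .$$
By the Cauchy–Schwarz inequality, (A.17) and (A.18),
$$\mathbb Ee^2=y(0)+\mathbb E(e-S_y)^2\ge y(0)+c\rho^m. \tag{A.19}$$
By stationarity, the same bound holds at every point. By convexity, it also holds for randomized estimators.

*Step 4: positivity and boundary conditions.* Let $\mathcal G=\{\|\xi\|_\infty\le A\}$. On a unit interval, $\sup|\xi|\le\int(|\xi|+|\xi'|)$. Therefore $\mathbb P(\mathcal G^c)\le C_qT(V/A^2)^{q/2}$ for every $q\ge1$. By (A.16), this is smaller than any fixed power of $\rho$ as $\rho\to0$.

Choose a smooth cutoff $0\le\chi_T\le1$, compactly supported in $(0,T)$ and equal to one on $[1,T-1]$, with derivatives bounded independently of $T$. Let $\Pi$ be the law of $\chi_Tu$ given $\mathcal G$. This is a prior on $\mathcal H([0,T])$, and
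$$\mathcal E(\Pi)\le T\,\mathbb E\,\xi^{(m)}(0)^2+CA^2 .$$

Its posterior mean takes values in $[0,2A]$. Apply this posterior mean to $N$ thinned with retention probability $\chi_T^2$. This gives a bounded randomized estimator of $u(x)$ for each $x\in[1,T-1]$. By (A.19),
$$B_1(\Pi)\ge(T-2)\big(y(0)+c\rho^m\big)-CTA^2\,\mathbb P(\mathcal G^c)^{1/2}.$$
Since $|\omega|^m\le1-k(\omega)$, comparison of a Riemann sum with its integral gives
$$y(0)-\mathbb E\,\xi^{(m)}(0)^2=\frac1T\sum\Big(\frac k4-\omega^{2m}s\Big)\ge\frac1{4T}\sum k^2\ge\frac{\tau_m}4-C\rho^{m+1}.$$
Also $A^2/T=\rho^{m+1}$. Altogether,
$$\frac{B_1(\Pi)-\mathcal E(\Pi)}T\ge\frac{\tau_m}4+c\rho^m-C\rho^{m+1}.$$
For small $\rho$ this proves (A.15). ∎

### Proof of Corollary 1

Keeping each biased observation with probability $w_-/w$ produces draws from $f$. Keeping each direct observation with probability $w/w_+$ produces draws from $g$. In both cases, outside a negligible event, at least $nw_-/(2w_+)$ observations remain. So it suffices to treat $w\equiv1$, where Theorem 1 applies.

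If $a\ge1/2$, then $\Lambda>0$ at $\theta\equiv1$. If $a<1/2$, then $\max_\Theta\Lambda>0$ exactly when $U>U_*$. ∎

### Proof of Corollary 2

Here
$$\Lambda(\theta)=\big(U^2-\|\theta^{(m)}\|^2\big)^{1-\beta}\Big\{\frac{\gamma_m}4+\Big(\kappa-\frac{\gamma_m}4\Big)\,|\{\theta=0\}|\Big\}^\beta .$$
If $U\le U_*$, the first factor vanishes whenever $|\{\theta=0\}|>0$. The maximum is then $P(U)$, attained at $\theta\equiv1$.

For every $U$, Theorem 2 gives $H(U)/P(U)\le(4\kappa/\gamma_m)^\beta$. To approach this bound, fix a smooth $\theta$ whose zero set has measure close to one, and let $U\to\infty$. ∎

### Proof of Lemma 1

We first prove that, for nonnegative $u,v\in W_2^m([0,1])$,
$$\|u-v\|_\infty\le C_0\big(\|u^{(m)}\|+\|v^{(m)}\|+|M(u)-M(v)|_\infty\big). \tag{A.20}$$
Put $e=\|u^{(m)}\|+\|v^{(m)}\|$ and $d=\|u-v\|_\infty$. We may assume that $d>10e$ and, by symmetry, that $d=\max(u-v)$. By Taylor's formula, both $u$ and $u-v$ are uniformly within $e$ of polynomials of degree less than $m$.

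Suppose that a function $z$ on an interval $J$ is within $e$ of such a polynomial $q$, and that $z(x_0)=\max_J|z|=s\ge10e$. Markov's polynomial inequality gives $|q'|\le2m^2(s+e)/|J|$ on $J$. At points of $J$ within $|J|/K$ of $x_0$, it follows that
$$z\ge s-2e-(s+e)/2\ge s/4 .$$

Apply this first to $u-v$ on $[0,1]$. We find that $u-v\ge d/4$ on some $J=[(k-1)/K,k/K]$, and that $s=\max_Ju\ge d$. Apply it next to $u$ on $J$, to get $M_k(u)\ge K^{-a}s/4$. On $J$ we have $v\le u\,(1-d/(4s))$. Hence
$$M_k(u)-M_k(v)\ge\frac d{4s}M_k(u)\ge\frac d{16K^a},$$
which proves (A.20).

The function $\Phi$ is upper semicontinuous, hence measurable, and it is $C_0$-Lipschitz in $z$. By (A.20),
$$|\Phi(y,M(u))-u(y)|\le C_0\|u^{(m)}\| .$$
Consider a bin $J=[x_0,x_0+h]$, and let $z_J$ be the vector of square roots of its expected counts. Rescaling the last inequality gives
$$|\varphi(y,z_J)-u(x_0+hy)|\le C_0h^{m-1/2}\|u^{(m)}\|_J. \tag{A.21}$$
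Moreover,
$$|\varphi(y,z)-\varphi(y,z')|\le C\sigma|z-z'|^{2b}. \tag{A.22}$$
For $a\le1/2$, this follows from $|x^{2a}-x'^{2a}|\le|x-x'|^{2a}$. For $a>1/2$, the derivative of $x\mapsto\min\{S,(Kx^2/(\nu h))^a\}$ is at most $C(\nu h)^{-1/2}S^{1-1/(2a)}$.

Both $\varphi$ and $\varphi*\psi_1$ depend on $z$ only through $|z_1|,\dots,|z_K|$. By (P3), we may therefore replace $\sqrt{\boldsymbol\Gamma}$ by $z_J+\zeta_J$, where the $\zeta_J$ are independent standard complex Gaussian vectors. Part (i) follows from (A.21) and (A.22) by summing over the bins.

For part (ii), note that
$$\mathbb E\,\tilde u(x_0+hy)=(\varphi(y,\cdot)*\psi)(z_J).$$
By dilating $\psi$, we can arrange that $\int|z|^{2b}|\psi(z)|\,dz\le\alpha$. The bias bound then follows from (A.21) and (A.22).

Since $\int\nabla\psi_1=0$, (A.22) also shows that $\varphi(y,\cdot)*\psi_1$ is $C_\alpha\sigma$-Lipschitz. As a function of all the $\zeta_J$, the variable $\langle\tilde u,\phi\rangle$ thus has a Lipschitz constant $L$ satisfying
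$$L^2\le\sum_J\Big(C_\alpha\sigma\int_J|\phi|\Big)^2\le C_\alpha^2\sigma^2h .$$
By Gaussian concentration, its deviation from the mean exceeds $x$ with probability at most $2\exp(-x^2/L^2)$. ∎

### Proof of Lemma 2

The empty configuration has positive probability under every intensity. A prior on two distinct functions therefore has positive Bayes risk, and $\kappa>0$.

For finiteness, take $I=[0,1]$. If $\mathcal E(\Pi)\le1$, then $B_1(\Pi)\le\mathbb E\|u\|^2\le\mathcal E(\Pi)$. Otherwise, apply Lemma 1(i) with $S=\infty$ and $1/h=\lceil\mathcal E(\Pi)^{1/(2m+2a)}\rceil$. In both cases $B_1(\Pi)\le C\mathcal E(\Pi)^{a/(m+a)}$, so $\kappa<\infty$.

For $I=[x_0,x_0+\ell]$, the substitution $u(x)=(\nu\ell)^{-a}u_0((x-x_0)/\ell)$ turns the intensity $\nu u^p$ on $I$ into the intensity $u_0^p$ on $[0,1]$. Definition 2 then gives
$$B_\nu(\Pi)\le\mathcal E(\Pi)^{1-\beta}\big(\kappa|I|\nu^{-2a}\big)^\beta .$$
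Now (A.4) follows from (A.2).

For (A.5) we use Fan's minimax theorem [6] in the following form. If $\mathcal X$ is compact and convex, $\mathcal Y$ is convex, and $\Psi$ is convex and lower semicontinuous in $x$ and affine in $y$, then $\min_x\sup_y\Psi=\sup_y\min_x\Psi$.

Let $\mathbb P_*$ be the Poisson law with constant intensity $\nu S^p$ on $I$. Let $\mathcal X$ be the set of estimators with values in $[0,S]$. It is convex and weakly compact in $L_2(\mathbb P_*\otimes dx)$. For $u\le S$, the likelihood ratio with respect to $\mathbb P_*$ is at most $\exp(\nu S^p|I|)$. The risk is therefore convex and norm-continuous on $\mathcal X$, hence weakly lower semicontinuous.

Let $\mathcal Y$ be the set of finitely supported priors on $\{u\in\mathcal H(I):u\le S\}$. Let $\Psi$ be the average risk minus $(1-\beta)h^{2m}\mathcal E(\Pi)$. Posterior means belong to $\mathcal X$, so (A.4) gives $\sup\min\Psi\le\beta\kappa|I|(\nu h)^{-2a}$. The minimax theorem yields (A.5). ∎

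### Proof of Lemma 3

The sets $Z$ and $Z'$ are closed, and $Z\setminus Z'$ is countable. Every cell that is not positive lies within $\eta$ of $Z$, and the residual cells also miss $Z'$. This proves the first two assertions.

By Rolle's theorem, $\theta_0,\dots,\theta_0^{(m-1)}$ vanish on $Z'$. Since $\theta_0^{(m-1)}$ is absolutely continuous, $\theta_0^{(m)}=0$ almost everywhere on $Z'$. On a null cell, integration from a point of $Z'$ gives $\|\theta_0^{(j)}\|_I\le\eta^{m-j}\|\theta_0^{(m)}\|_I$. By Leibniz's rule,
$$\sum_{I\text{ null}}\|(\chi_I\theta_0)^{(m)}\|_I^2\le C_\chi\int_{\{\operatorname{dist}(x,Z')\le\eta\}}\big(\theta_0^{(m)}\big)^2\longrightarrow0 .$$

Finally, a point outside $Z$ eventually lies in a positive cell, and a point of $Z'$ always lies in a null cell. The convergence of $\sum|I|d_I^\pm$ follows from (a1), (a2) and dominated convergence. ∎
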